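\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Replicated Rejection Sampling and the Optimal Cost of\\ Sensitivity Analysis With Correlated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many runs of a model are needed to estimate all its first order sensitivity indices when the inputs are dependent. Suppose that the conditional density of each input, given the preceding ones, is at most $K$ times its marginal density. Then a design of order
$\eps^{-2}+\sqrt K\,\eps^{-1}\log(1/\eps)$
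runs estimates every index with root mean squared error $\eps$. This holds for any number of inputs and any model with bounded fourth moment, without smoothness. No design fixed in advance improves this order, and a sequential design can save at most the logarithm. The method also applies to Gaussian copulas, at a cost that does not grow with the dimension.
\end{abstract}

The parameters of a physical model are often calibrated together, which makes their uncertainties correlated. To decide which of them deserves new experiments, one asks how much of the output variance would disappear if that parameter were known. Each run of the model may be expensive, whereas simulating the parameters is usually cheap. The cost of the study is then the number of runs.

Let $Y=\eta(\mathbf X)$, where $\mathbf X=(X_1,\dots,X_d)$ has a known law $\mu$. The first order index of $X_i$ is
$$S_i=\frac{V_i}{\V(Y)},\qquad V_i=\V(\E(Y|X_i)).$$
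The denominator is estimated by plain Monte Carlo, so we concentrate on $V_1,\dots,V_d$.

For independent inputs, replicated designs give all the $V_i$ for the price of one. For dependent inputs, two routes have been available. One can sample conditionally on each input in turn, and pay a factor $d$. Or one can follow Da Veiga, Wahl and Gamboa (2008) and smooth a single sample along each coordinate. Those authors credit their saving in runs to the assumed regularity of the conditional moments. This raises the question of whether regularity is really what the saving requires.

We show that it is not, and that the cost is governed by how predictable one input is from the others. Let $\mu_i$ be the law of $X_i$, and write the conditional law of $X_i$ given $\mathbf X_{<i}=(X_1,\dots,X_{i-1})=v$ as
$$\mu_i(dx|v)=L_i(v,x)\,\mu_i(dx).$$
If $L_i\le K$ for all $i$, the optimal number of runs for accuracy $\eps$, uniformly in $d$, has the exact order
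\begin{equation}\label{rate}
\frac1{\eps^2}+\frac{\sqrt K}{\eps}\log\frac1\eps .
\end{equation}
Thus $d$ indices cost no more than one precisely when $K$ is at most of order $(\eps\log(1/\eps))^{-2}$. The condition bears on one input at a time. The joint density may be as large as $K^{d-1}$ times the product of the marginals, and $\mu$ need have no Markov, block or Gaussian structure.

Section 1 reviews earlier methods. Section 2 introduces the design and states the theorems. Section 3 treats two families of input laws, and Section 4 discusses what remains open. The proofs are in the appendix.

\section{EARLIER METHODS FOR DEPENDENT INPUTS}

\subsection{Conditional Sampling}
If $\mathbf X$ and $\mathbf X'$ share their $i$th coordinate and are conditionally independent given it, then $\E(\eta(\mathbf X)\eta(\mathbf X'))=\E(\E(Y|X_i)^2)$. The pick-freeze estimator built on this identity needs only a fourth moment (Janon et al.\ 2014). It has been extended to dependent inputs by Kucherenko, Tarantola and Annoni (2012), Mara, Tarantola and Annoni (2015), and Grandjacques, Delinchant and Adrot (2016). Each index needs its own pairs, so the total cost is of order $d/\eps^2$.

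\subsection{Smoothing a Single Sample}
The local polynomial estimators of Da Veiga, Wahl and Gamboa (2008) use one i.i.d.\ sample for all the indices. Later estimators of this kind reach the rate $\sqrt n$, some with the efficient variance (Da Veiga and Gamboa 2013; Gamboa et al.\ 2022; Da Veiga et al.\ 2023). Their biases are controlled by regularity assumptions. From an i.i.d.\ sample alone this is unavoidable, since convergence can otherwise be arbitrarily slow (Devroye et al.\ 2003).

\subsection{Replicated Designs}
The closest earlier work is the replication method (McKay 1995; Mara and Joseph 2008; Tissot and Prieur 2015; see also Damblin and Ghione 2021). A second design is formed by permuting each column of a first one. Every input value then occurs twice, and the same runs supply pairs for all the indices.

Permuting columns destroys dependence. Reordering them to induce a rank correlation (Iman and Conover 1982) restores the input law only approximately. Gilquin, Prieur and Arnaud (2015) allow dependence inside independent groups, but obtain the indices of the groups and not of their members. We know of no earlier result giving the individual indices of dependent inputs at a cost free of $d$ without smoothness.

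\section{A REPLICATED DESIGN FOR DEPENDENT INPUTS}

We make two assumptions.
\begin{itemize}
\item[(A1)] The densities $L_i$ exist, as they do when $\mathbf X$ has a density or is discrete. We can evaluate $L_i$ and draw from $\mu_i$ and $\mu_i(\cdot|v)$.
\item[(A2)] The function $\eta$ is measurable and $\E(Y^4)\le1$, which fixes the unit of $Y$.
\end{itemize}
The $L_i$ need not be bounded. For an integer $K\ge1$, put
$$\ell_i=L_i\one\{L_i\le K\},\qquad \delta_i(K)=\Prob\big(L_i(\mathbf X_{<i},X_i)>K\big).$$
The letters $c,C$ denote positive numerical constants, which depend on nothing.

\subsection{Formulation of the Design and of the Estimator}
Each design point is generated one coordinate at a time by rejection sampling, with proposals taken from short lists common to all points. Two points with different pasts may then accept the same proposal. Creating coincidences through shared proposals is the idea of correlated sampling (Broder 1997; Kleinberg and Tardos 2002; Holenstein 2007). What must be shown here is that sharing in all $d$ coordinates at once does not accumulate errors.

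Fix $0<z\le1/12$ and set
$$p=\frac1{4K},\qquad M=\lfloor 1/z\rfloor,\qquad q=\sqrt{z/M},\qquad N=\frac1{pq}.$$
Then $z\le q\le 1/M\le\min(2z,1/12)$ and $2K/z\le N\le4K/z$. Each input $i$ has $K$ \emph{trials}. For each trial $t$ of input $i$, draw a list $\omega_t=(\xi_{t,1},\dots,\xi_{t,M})$ of independent values from $\mu_i$. The lists are independent, and $\omega$ denotes their collection.

Given $\omega$, the $n$ design points are generated independently. Suppose that a point has received $\mathbf X_{<i}=v$. It goes through the trials of input $i$ until $X_i$ is set. Trial $t$ is as follows.
\begin{enumerate}
\item Choose a proposal $\zeta_t$. It is $\xi_{t,b}$ with probability $q$ for each $b\le M$, and a fresh draw from $\mu_i$ with probability $1-Mq$.
\item With probability $p\,\ell_i(v,\zeta_t)$, accept the proposal and set $X_i=\zeta_t$.
\item On a disjoint event of probability $p$, draw $x$ from $\mu_i(\cdot|v)$, and set $X_i=x$ if $L_i(v,x)>K$.
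\end{enumerate}
If all $K$ trials fail, a \emph{closing step} draws $X_i$ from $\mu_i(\cdot|v)$. Two points choose the same list entry at a given trial with probability $Mq^2=z$.

Let $Y^1,\dots,Y^n$ be the outputs. Let $J_i^l$ be the position $(t,b)$ of the list entry that point $l$ accepted for input $i$, with $J_i^l=\emptyset$ if there is none. We estimate $\E(\E(Y|X_i)^2)$ by summing over coincidences:
\begin{equation}\label{est}
\hat T_i(z)=\frac1{z\gamma\,n(n-1)}\sum_{l\ne l'}Y^lY^{l'}\one\{J_i^l=J_i^{l'}\ne\emptyset\},
\qquad \gamma=\sum_{j=0}^{K-1}p^2(1-p)^{2j}.
\end{equation}
Since $\gamma\ge1/(32K)$, we have $1/(z\gamma)\le16N$.

\subsection{Selection of the List Sizes}
The parameter $z$ plays the role of a bandwidth. A small $z$ leaves few coincidences for input $i$. A large $z$ creates bias, because two points that agree on $X_i$ also share many other proposals. The bias turns out to be a polynomial in $z$, whatever the model, so Richardson extrapolation removes it.

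For a target accuracy $0<\eps\le1/2$, let $k=\lceil\log_2(1/\eps)\rceil$ and $n_*=\lceil\eps^{-2}+k\sqrt K/\eps\rceil$. For $j=0,\dots,k$, set
\begin{equation}\label{nodes}
z_j=\frac{1+j^2}{24(1+k^2)},\qquad
w_j=\prod_{0\le l\le k,\ l\ne j}\frac{1+l^2}{l^2-j^2},\qquad
n_j=1+\Big\lceil\frac{n_*}{1+j^2}\Big\rceil .
\end{equation}
Let $N_j$ be the value of $N$ for $z=z_j$. If $n_j\le N_j$, let $\hat T_{i,j}$ be the estimator (\ref{est}) from one design of $n_j$ points. Otherwise, let it be the average over $\lfloor n_j/\lfloor N_j\rfloor\rfloor$ designs of $\lfloor N_j\rfloor$ points. All these designs are independent, and each serves all the inputs. Outputs are clipped to $[-1/\eps,1/\eps]$. The final estimator is
\begin{equation}\label{final}
\hat V_i=\sum_{j=0}^k w_j\hat T_{i,j}-\bar Y^2,
\end{equation}
where $\bar Y$ is the mean of $n_*$ further i.i.d.\ clipped outputs.

\subsection{Theoretical Properties}
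The first theorem describes one design. None of its bounds involves $d$.

\begin{theorem}\label{one}
Assume (A1), (A2) and $|\eta|\le B$ with $B\ge1$. Let $n\ge2$ and $z\le1/12$.
\begin{itemize}
\item[(i)] Every design point has exactly the law $\mu$.
\item[(ii)] $\E\hat T_i(z)=G_i(z)$, where $G_i$ is a polynomial with nonnegative coefficients that do not depend on $z$ or $n$. It satisfies
$$G_i(1/12)\le32,\qquad \big|G_i(0)-\E(\E(Y|X_i)^2)\big|\le2\sqrt{\delta_i(K)}.$$
\item[(iii)] $\displaystyle \V(\hat T_i(z))\le C\Big(\frac{1+z\log(BN)}{N}+\frac1n+\frac N{n^2}\Big).$
\end{itemize}
\end{theorem}

\begin{theorem}\label{upper}
Under (A1) and (A2), the estimators (\ref{final}) use at most $C(\eps^{-2}+\sqrt K\eps^{-1}\log(1/\eps))$ runs in total, and for every $i=1,\dots,d$,
$$\big(\E(\hat V_i-V_i)^2\big)^{1/2}\le C\eps+2\sqrt{\delta_i(K)}.$$
\end{theorem}

To state optimality, consider procedures that know $\mu$, may be randomized, and may run the model anywhere. Let $n(\eps,K)$ be the least $n$ with the following property. For every $d$ and every $\mu$ with $L_1,\dots,L_d\le K$, some procedure chooses at most $n$ points before seeing any output, and achieves $\max_i\E(\hat V_i-V_i)^2\le\eps^2$ for all $\eta$ satisfying (A2). Define $n_{\rm seq}(\eps,K)\le n(\eps,K)$ in the same way, allowing each point to depend on earlier outputs.

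\begin{theorem}\label{optimal}
There is a numerical constant $\eps_0>0$ such that, for all $\eps\le\eps_0$ and $K\ge1$,
$$c\Big(\frac1{\eps^2}+\frac{\sqrt K}\eps\log\frac1\eps\Big)\le n(\eps,K)\le C\Big(\frac1{\eps^2}+\frac{\sqrt K}\eps\log\frac1\eps\Big),
\qquad n_{\rm seq}(\eps,K)\ge c\Big(\frac1{\eps^2}+\frac{\sqrt K}\eps\Big).$$
\end{theorem}

\emph{Remark 1.} The laws used for the lower bounds satisfy $L_i\le K$ for every ordering of the inputs. For fixed designs they have $d\le CK\log^2(1/\eps)$, so the bound does not rely on an extravagant dimension.

\emph{Remark 2.} When $K\le1/\eps$, extrapolation is unnecessary. By Theorem \ref{one}(ii), the single value $z=\eps/12$ gives $G_i(z)-G_i(0)\le32\eps$. By (iii), averaging designs as in Section 2.2, with $\lceil\eps^{-2}\rceil$ runs in all, gives a variance of at most $C\eps^2$.

\subsection{Application to Factor Prioritisation}
The procedure is the following.

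\smallskip
Step 1: Order the inputs. Choose $K$ with $\max_i\delta_i(K)\le\eps^2$. This involves only the input law.

Step 2: Generate the designs of Section 2.2, recording the positions $J_i^l$. Each point takes $O(dK)$ draws and density evaluations.

Step 3: Run the model once at each point, and clip the outputs.

Step 4: For each $i$, group the runs by the value of $J_i^l$ and compute (\ref{est}) and (\ref{final}). Divide by the empirical variance of the i.i.d.\ runs to estimate $S_i$.
\smallskip

Repeat the procedure $C\log(2d/\alpha)$ times and take medians. By Chebyshev's and Hoeffding's inequalities, all the $V_i$ are then estimated within $C\eps$ simultaneously, with probability at least $1-\alpha$. On that event, the input with the largest estimate gives the greatest expected variance reduction, up to $C\eps$.

\section{EXAMPLES}

\subsection{Chains and Trees}
Suppose that the inputs are Markov along a tree, ordered so that parents precede children. Then $L_i$ is the copula density of $X_i$ and its parent. A Frank copula with parameter $\vartheta>0$, for instance, has density at most $\vartheta/(1-e^{-\vartheta})\le1+\vartheta$. If all links are of this type, the cost is at most $C(\eps^{-2}+\sqrt{1+\vartheta}\,\eps^{-1}\log(1/\eps))$, for a tree of any size.

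One could instead reweight a replicated design made for independent inputs. By Jensen's inequality, the second moment of the weight is at least the exponential of the sum of the mutual informations along the edges. It therefore grows exponentially with $d$.

\subsection{Gaussian Copulas}
Correlated Gaussian parameters, as in the kinetic example of Da Veiga, Wahl and Gamboa (2008), have unbounded $L_i$. The term $\delta_i(K)$ handles this case.

\begin{corollary}
Let $\mathbf X$ have continuous marginals and a Gaussian copula whose correlation matrix has smallest eigenvalue $\lambda_{\min}>0$. Let $R_i$ be the multiple correlation of the $i$th normal score with the preceding ones, and let $R=\max_iR_i$. Under (A2), every $V_i$ is estimated with root mean squared error $C\eps$ from a total of at most
$$C\big(\eps^{-2}+(1-R^2)^{-1/4}\eps^{-1-R}\log(1/\eps)\big)\le C'\lambda_{\min}^{-5/4}\eps^{-2}$$
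runs, where $C'$ is numerical.
\end{corollary}

\begin{proof}
Let $U$ be the $i$th normal score, and $U'$ its standardized residual on the preceding scores. Then $\log L_i=-\frac12\log(1-R_i^2)+\frac12(U^2-U'^2)$. The correlation of $U$ and $U'$ is $(1-R_i^2)^{1/2}$, so $U^2-U'^2$ has the law of $R_i(U_1^2-U_2^2)$ for independent standard normal $U_1,U_2$. Since $\Prob(U_1^2>2s)\le e^{-s}$, the choice $K=\lceil(1-R^2)^{-1/2}\eps^{-2R}\rceil$ gives $\delta_i(K)\le\eps^2$. Apply Theorem \ref{upper}. The last bound follows from $\eps^{1-R}\log(1/\eps)\le1/(1-R)$ and $1-R^2\ge\lambda_{\min}$.
\end{proof}

The model may be discontinuous, for example the indicator of an arbitrary failure region. As $\eps\to0$ with $R$ fixed, the correlation affects only the lower order term of the bound.

\section{DISCUSSION AND CONCLUSION}
Dependence between the inputs does not force a choice between smoothness assumptions and a cost proportional to $d$. Replication extends to dependent inputs with the exact input law, and (\ref{rate}) is the optimal price.

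There are limitations. The input law must be known, whereas smoothing needs only a sample from it. The constants have not been optimized and we report no numerical experiments, so we make no claim about practical performance at small $d$ or on smooth models. We also leave open whether sequential designs can remove the logarithm, and what the optimal cost is for indices of higher order.

\appendix
\section*{APPENDIX: PROOFS OF THEOREMS}

\subsection*{A.1 Cited Results and Notation}
Besides Pinsker's inequality, we use the following standard facts.

(F1) Let $\Psi=\sum_A\Psi_A$ be the Hoeffding decomposition of a square integrable function of independent variables $\zeta=(\zeta_t)$. Form $\zeta'$ by keeping $\zeta_t$ with probability $z_t$ and redrawing it otherwise, independently over $t$. Then $\E(\Psi(\zeta)\Psi(\zeta'))=\sum_A\E(\Psi_A^2)\prod_{t\in A}z_t$ (O'Donnell 2014, Chapter 8).

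(F2) If $\theta$ is a square integrable function of independent variables $\xi_\beta$, and $\theta^{(\beta)}$ is any function of the variables other than $\xi_\beta$, then $\V(\theta)\le\sum_\beta\E(\theta-\theta^{(\beta)})^2$. This is the Efron--Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1).

(F3) A U-statistic of $n$ i.i.d.\ observations with symmetric kernel $h$ has variance at most $4n^{-1}\E(h_{12}h_{13})+4n^{-2}\E(h_{12}^2)$, where $h_{ll'}$ is the kernel at observations $l,l'$ (Hoeffding 1948).

\medskip
We view the generation of one point as a Markov chain $(\Sigma_t)$, whose steps $t$ are the trials and closing steps in order. The state records the inputs already set and the positions of the accepted list entries. A failed or skipped trial leaves the state unchanged. Let $P_t^\omega$ be the transition kernel given the lists, $\nu_t^\omega$ the law of $\Sigma_t$ given the lists, and $\E_\omega$ the corresponding expectation. Put $P_t=\E P_t^\omega$ and $\nu_t=\E\nu_t^\omega$. Note that $P_t^\omega$ depends only on $\omega_t$, and $\nu_{t-1}^\omega$ only on earlier lists.

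Let $t$ be a trial of input $i$. Put $a_t(\sigma,x)=p\,\ell_i(v,x)$ if the state $\sigma$ has $\mathbf X_{<i}=v$ and $X_i$ not yet set, and $a_t=0$ otherwise. For a position $\beta=(t,b)$, write
$$a_\beta(\sigma)=a_t(\sigma,\xi_\beta),\qquad \Delta_\beta\phi(\sigma)=\phi(\sigma\oplus\beta)-\phi(\sigma),$$
where $\sigma\oplus\beta$ is the state after accepting $\xi_\beta$. Then
\begin{equation}\label{kernel}
P_t^\omega\phi=P_t^0\phi+\sum_{\beta=(t,b),\ b\le M}q\,a_\beta\,\Delta_\beta\phi ,
\end{equation}
where $P_t^0$ is the nonrandom kernel obtained by always rejecting list entries.

Averaged over its proposal, a trial sets $X_i$ according to the measure
$$p\,\ell_i(v,x)\mu_i(dx)+p\,L_i(v,x)\one\{L_i(v,x)>K\}\mu_i(dx)=p\,\mu_i(dx|v).$$
So each trial succeeds with probability $p$ whatever $v$ is, and $X_i$ has the conditional law $\mu_i(\cdot|v)$. This proves Theorem \ref{one}(i). Since $\E L_i(\mathbf X_{<i},x)=1$ for $\mu_i$-almost every $x$, we also have, almost surely,
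\begin{equation}\label{load}
a_\beta\le1/4,\qquad \E a_\beta(\sigma)\le p\le1/4,\qquad \nu_{t-1}(a_\beta)\le p .
\end{equation}

At a trial, both $Q=P_t^\omega(\sigma,\cdot)$ and $Q=P_t(\sigma,\cdot)$ give mass at least $1/2$ to $\sigma$. Hence $|Q\phi-\phi(\sigma)|^r\le2Q|\phi-Q\phi|^r$. For $\phi$ with values in a Euclidean space, it follows that
\begin{equation}\label{stay}
Q|\phi-\phi(\sigma)|^2\le3\,Q|\phi-Q\phi|^2,\qquad Q|\phi-\phi(\sigma)|^4\le24\,Q|\phi-Q\phi|^4 .
\end{equation}

\subsection*{A.2 Three Lemmas}
The first lemma is the reason why the dimension disappears. Its bound does not deteriorate with the number of steps.

\begin{lemma}\label{key}
Let $F=N/700$. For any step $t$, any nonrandom $f$ with $0\le f\le F$, and any nonrandom $g\in L^2(\nu_t)$ with values in a Euclidean space,
$$\E\big[e^{\nu_t^\omega f}\,|\nu_t^\omega g|^2\big]\le e^{2\nu_tf}\,\|g\|_t^2,
\qquad\text{where } \|g\|_t^2=|\nu_tg|^2+p\,\nu_t|g|^2 .$$
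\end{lemma}

\begin{proof}
Let $\psi(y)=y+y^2/F$. On $[0,F]$ we have $\psi(y)\le2y$ and $1\le\psi'\le3$. We prove by induction on $t$ the stronger bound with $\nu_t\psi(f)$ in place of $2\nu_tf$. It is clear for $t=0$.

Write $\nu=\nu_{t-1}$, $P=P_t$, $\|\cdot\|=\|\cdot\|_{t-1}$ and $\cE(\phi)=\nu_t|\phi|^2-\nu|P\phi|^2\ge0$. Then
\begin{equation}\label{gain}
\nu_t\psi(f)=\nu\psi(Pf)+\cE(f)/F,\qquad \|g\|_t^2=\|Pg\|^2+p\,\cE(g).
\end{equation}
Condition on $\omega_t$ and apply the induction hypothesis to $P_t^\omega f\in[0,F]$ and $P_t^\omega g$. It remains to show that
\begin{equation}\label{goal}
\E\big[e^{\nu\psi(P_t^\omega f)}\|P_t^\omega g\|^2\big]\le e^{\nu_t\psi(f)}\|g\|_t^2 .
\end{equation}
At a closing step $P_t^\omega=P$, and (\ref{gain}) suffices. Let $t$ be a trial. Sums below run over its $M$ positions $\beta$.

\emph{Second moments.} By (\ref{kernel}), $P_t^\omega\phi=P\phi+\sum\Xi_\beta\phi$, where the functions
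$$\Xi_\beta\phi=q\big(a_\beta\Delta_\beta\phi-\E(a_\beta\Delta_\beta\phi)\big)$$
are independent and centered. By (\ref{stay}), $\sum q\,\E\nu(a_\beta|\Delta_\beta\phi|^2)\le3\cE(\phi)$. Let $\chi$ be a nonrandom function with $|\chi|\le1$. Using (\ref{load}), and the Cauchy--Schwarz inequality for the second bound, we get
\begin{equation}\label{second}
\sum\E\,\nu|\Xi_\beta\phi|^2\le\tfrac34\,q\,\cE(\phi),\qquad
\sum\E\,|\nu(\chi\,\Xi_\beta\phi)|^2\le3pq\,\cE(\phi).
\end{equation}
In particular, $e_g:=\sum\E\|\Xi_\beta g\|^2\le4pq\,\cE(g)$.

\emph{The exponent.} Since $\psi$ is quadratic and $(\sum\Xi_\beta f)^2\le M\sum(\Xi_\beta f)^2$,
$$\nu\psi(P_t^\omega f)\le\nu\psi(Pf)+\sum\Lambda_\beta,\qquad
\Lambda_\beta=\nu\big(\psi'(Pf)\,\Xi_\beta f\big)+\frac MF\,\nu\big((\Xi_\beta f)^2\big).$$
Put $\kappa=pqF=1/700$. By (\ref{load}), $|\Xi_\beta f|\le qF/2$ and $\nu|\Xi_\beta f|\le2\kappa$. As $Mq\le1$, the two terms of $\Lambda_\beta$ are bounded in absolute value by $6\kappa$ and $\kappa$. So $|\Lambda_\beta|\le1/100$. Also $\E\Lambda_\beta\ge0$, and (\ref{second}) gives
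\begin{equation}\label{lambda}
\sum\E\Lambda_\beta\le\tfrac34\,\cE(f)/F,\qquad
\sum\E\Lambda_\beta^2\le2(27\kappa+\kappa)\,\cE(f)/F=56\kappa\,\cE(f)/F .
\end{equation}

\emph{Change of measure.} Let $\rho_\beta=e^{\Lambda_\beta}/\E e^{\Lambda_\beta}$. Then
$$\rho_\beta\le2,\qquad \log\E e^{\Lambda_\beta}\le\E\Lambda_\beta+\E\Lambda_\beta^2,\qquad
e_f:=\sum\E(\rho_\beta-1)^2\le2\sum\E\Lambda_\beta^2 .$$
Let $\tilde\E$ be the expectation under the density $\prod\rho_\beta$. The $\xi_\beta$ remain independent under it. Since $\tilde\E\,\Xi_\beta g=\E((\rho_\beta-1)\Xi_\beta g)$, we have $\sum\|\tilde\E\,\Xi_\beta g\|\le\sqrt{e_fe_g}$. The norm $\|\cdot\|$ is Hilbertian, so
$$\tilde\E\|P_t^\omega g\|^2\le\big(\|Pg\|+\sqrt{e_fe_g}\big)^2+2e_g
\le(1+e_f)\big(\|Pg\|^2+3e_g\big)\le e^{e_f}\|g\|_t^2 .$$
The last step uses (\ref{gain}) and $12q\le1$. By (\ref{lambda}), the left side of (\ref{goal}) is therefore at most
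$$\exp\Big(\nu\psi(Pf)+\big(\tfrac34+168\kappa\big)\cE(f)/F\Big)\|g\|_t^2 .$$
Since $\frac34+168\kappa<1$, (\ref{gain}) gives (\ref{goal}).
\end{proof}

For $\beta=(t,b)$ and a function $H$ of the state, define
$$I_\beta(H)=q\,\nu_{t-1}^\omega(a_\beta H),\qquad \pi_\beta=I_\beta(1).$$
Thus $\pi_\beta$ is the probability, given the lists, that a point accepts entry $\beta$.

\begin{lemma}\label{entry}
Let $H$ be bounded and vector valued. It may depend on $\omega_t,\omega_{t+1},\dots$, but not on earlier lists. For $0\le\lambda\le1/(175q)$,
\begin{equation}\label{expo}
\E\big[e^{\lambda N\pi_\beta}|I_\beta(H)|^2\big]\le\frac{2e^{2\lambda}}N\,\E I_\beta(|H|^2).
\end{equation}
Consequently, for $r=0,1,2$,
\begin{equation}\label{mom}
\E\big[\pi_\beta^r\,|I_\beta(H)|^2\big]\le CN^{-r-1}\,\E I_\beta(|H|^2).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\omega_t,\omega_{t+1},\dots$, and apply Lemma \ref{key} at step $t-1$ with $f=\lambda a_\beta/p$ and $g=qa_\beta H$. By (\ref{load}), $f\le F$, $\nu_{t-1}f\le\lambda$, and
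$$\|g\|_{t-1}^2\le q^2(p+p/4)\,\nu_{t-1}(a_\beta|H|^2).$$
The conditional expectation of $I_\beta(|H|^2)$ is $q\,\nu_{t-1}(a_\beta|H|^2)$, which gives (\ref{expo}). For (\ref{mom}), take $\lambda=1/15$, which is allowed because $q\le1/12$.
\end{proof}

\begin{lemma}\label{mart}
Fix $\omega$. Let $W$ be a bounded vector valued function of the final state, and put $W_t(\sigma)=\E_\omega(W|\Sigma_t=\sigma)$. For $r=2,4$, summing over all positions of all inputs,
$$\sum_{\beta=(t,b)}I_\beta(|\Delta_\beta W_t|^r)\le C\,\E_\omega|W|^r .$$
\end{lemma}

\begin{proof}
By (\ref{stay}), the sum is at most $24\sum_t\E_\omega|W_t(\Sigma_t)-W_{t-1}(\Sigma_{t-1})|^r$. These are martingale increments. For $r=2$, use their orthogonality. For $r=4$, telescope the inequality
$$|x+y|^4\ge|x|^4+4|x|^2\langle x,y\rangle+|y|^4/3 .$$
To check it, put $s=\langle x,y\rangle$. Then $|x+y|^4-|x|^4-4|x|^2s\ge2s^2+(2s+|y|^2)^2\ge|y|^4/3$.
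\end{proof}

\subsection*{A.3 Proof of Theorem \ref{one}}
Part (i) was proved in A.1. Fix $i$ and write $J=J_i$. The index $\alpha$ runs over the positions of input $i$, and $\beta$ over those of all inputs. Put
$$u_\alpha=\E_\omega(Y\one\{J=\alpha\}),\qquad y_\alpha=\E_\omega(Y^2\one\{J=\alpha\}),\qquad u=(u_\alpha).$$
Then $u_\alpha^2\le\pi_\alpha y_\alpha$ and $|u|\le B$. Moreover,
$$\theta:=\E(\hat T_i(z)|\omega)=|u|^2/(z\gamma).$$
Both $u_\alpha$ and $y_\alpha$ have the form $I_\alpha(H)$, where $H(\sigma)$ is the expectation of $Y$ or $Y^2$ given $\omega$ and the state $\sigma\oplus\alpha$. Apply Lemma \ref{entry} and Jensen's inequality, sum over $\alpha$, and use (i) and (A2). This gives
\begin{equation}\label{sums}
\E|u|^2\le\frac2N,\qquad \E\sum_\alpha y_\alpha^2\le\frac CN,\qquad
\E\sum_\alpha y_\alpha u_\alpha^2\le\E\sum_\alpha\pi_\alpha y_\alpha^2\le\frac C{N^2}.
\end{equation}

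\emph{Proof of (ii).} Let each point choose a proposal at every trial, even one that it skips. A point is then a function of its proposals $\zeta=(\zeta_t)$ and of private randomness, and this function does not depend on $z$. For a trial $t$ of input $i$, put
$$\Psi_t(\zeta)=\E\big(Y\one\{\text{the proposal of trial $t$ is accepted}\}\,\big|\,\zeta\big).$$
Independently over trials, two points use the same list entry with probability $z$, and have independent proposals otherwise. Condition on their using the same entry at trial $t$, and apply (F1):
$$\E\hat T_i(z)=\frac1\gamma\sum_t\sum_Az^{|A\setminus\{t\}|}\,\E(\Psi_{t,A}^2)=:G_i(z).$$
The sum is over the trials $t$ of input $i$. This polynomial has nonnegative coefficients. By (\ref{sums}), $G_i(z)=\E\theta\le32$ for every $z\le1/12$.

Let $m(x)=\E(Y|X_i=x)$ and $\tilde m(x)=\E(Y\one\{L_i\le K\}|X_i=x)$. Given $X_i=x$, the law of $\mathbf X_{<i}$ has density $L_i(\cdot,x)$ with respect to its unconditional law. So if $t$ is the $(j+1)$th trial of input $i$,
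$$\E(\Psi_t|\zeta_t=x)=p(1-p)^j\,\tilde m(x).$$
Therefore $G_i(0)=\gamma^{-1}\sum_t\E(\E(\Psi_t|\zeta_t)^2)=\E\tilde m(X_i)^2$. By H\"older's inequality,
$$\big|\E m(X_i)^2-\E\tilde m(X_i)^2\big|=\big|\E[(m+\tilde m)(X_i)\,Y\one\{L_i>K\}]\big|\le2\sqrt{\delta_i(K)}.$$

\emph{Proof of (iii).} Given $\omega$, $\hat T_i(z)$ is a U-statistic. By (F3) and (\ref{sums}),
$$\E\,\V(\hat T_i(z)|\omega)\le CN^2\Big(\frac1n\,\E\sum_\alpha y_\alpha u_\alpha^2+\frac1{n^2}\,\E\sum_\alpha y_\alpha^2\Big)\le C\Big(\frac1n+\frac N{n^2}\Big).$$
It remains to bound $\V(\theta)$. Let $U=(Y\one\{J=\alpha\})_\alpha$, so that $u=\E_\omega U$ and $|U|\le|Y|$. Define $U_t$ as in Lemma \ref{mart}. It depends only on the lists after step $t$.

Let $u^{(\beta)}$ be the value of $u$ when entry $\beta=(t,b)$ is always rejected. It does not depend on $\xi_\beta$, and by (\ref{kernel}),
$$D_\beta:=u-u^{(\beta)}=I_\beta(\Delta_\beta U_t).$$
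Since $|u|^2-|u^{(\beta)}|^2=2\langle u,D_\beta\rangle-|D_\beta|^2$, (F2) gives
\begin{equation}\label{es}
\V(\theta)\le CN^2\,\E\sum_\beta\big(\langle u,D_\beta\rangle^2+|D_\beta|^4\big).
\end{equation}
We bound three contributions.

First, $|D_\beta|^4\le\pi_\beta^2\,I_\beta(|\Delta_\beta U_t|^2)^2$ by the Cauchy--Schwarz inequality. Then (\ref{mom}) and Lemma \ref{mart} yield
$$\E\sum_\beta|D_\beta|^4\le CN^{-3}\,\E\sum_\beta I_\beta(|\Delta_\beta U_t|^4)\le CN^{-3}.$$

Next, let $\lambda=1/(175q)$ and $\tau=2+\lambda^{-1}\log(B^2N^2)$, so that $\tau\le C(1+z\log(BN))$. For fixed $\omega$, put $W=\langle u,U\rangle$. Then
$$\langle u,D_\beta\rangle^2=I_\beta(\Delta_\beta W_t)^2\le\pi_\beta\,I_\beta((\Delta_\beta W_t)^2),\qquad \E_\omega W^2=\sum_\alpha y_\alpha u_\alpha^2 .$$
Lemma \ref{mart} holds for each fixed $\omega$, so the dependence of $W$ on $\omega$ is harmless. With (\ref{sums}) it gives
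$$\E\sum_\beta\one\{N\pi_\beta\le\tau\}\langle u,D_\beta\rangle^2\le\frac{C\tau}N\,\E\sum_\alpha y_\alpha u_\alpha^2\le C\tau N^{-3}.$$

Finally, use $|u|\le B$, then (\ref{expo}), then Lemma \ref{mart}:
$$\E\sum_\beta\one\{N\pi_\beta>\tau\}\langle u,D_\beta\rangle^2
\le B^2e^{-\lambda\tau}\sum_\beta\E\big[e^{\lambda N\pi_\beta}|D_\beta|^2\big]
\le\frac{CB^2e^{-\lambda(\tau-2)}}N=CN^{-3}.$$
Inserting the three bounds in (\ref{es}) gives $\V(\theta)\le C\tau/N$. \qed

\subsection*{A.4 Proof of Theorem \ref{upper}}
The number of runs is at most $n_*+\sum_jn_j\le Cn_*$. Clipping at $B=1/\eps$ changes $Y$ by at most $\eps$ in $L^2$, hence changes $V_i$ by at most $2\eps$. So we may assume $|\eta|\le B$. By (A2), $\E(\bar Y^2-(\E Y)^2)^2\le C/n_*\le C\eps^2$.

\emph{The weights.} The $w_j$ are the Lagrange weights for evaluation at $0$ from the nodes $z_j$. Thus $\sum_jw_jz_j^r=\one\{r=0\}$ for $0\le r\le k$. The product $\prod_{l\ne j}|l^2-j^2|$ equals $(k-j)!(k+j)!/2$ for $j\ge1$, and $k!^2$ for $j=0$. Also $\prod_{l=0}^k(1+l^2)\le k!^2\sinh(\pi)/\pi\le4\,k!^2$. Hence
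\begin{equation}\label{weights}
|w_j|\le\frac8{1+j^2}\prod_{l=1}^j\frac{k-j+l}{k+l}\le\frac{8\,e^{-j^2/(2k)}}{1+j^2}.
\end{equation}

\emph{Bias.} The coefficients of $G_i$ are nonnegative and $z_j\le1/24$. So the terms of degree above $k$ contribute at most $2^{-k-1}G_i(1/12)$ to $G_i(z_j)$. Therefore
$$\Big|\sum_jw_jG_i(z_j)-G_i(0)\Big|\le32\cdot2^{-k-1}\sum_j|w_j|\le C\eps .$$
Theorem \ref{one}(ii) accounts for the remaining bias $2\sqrt{\delta_i(K)}$.

\emph{Variance.} In both cases of Section 2.2, Theorem \ref{one}(iii) gives
$$\V(\hat T_{i,j})\le C\Big(\frac{1+z_j\log(N_j/\eps)}{\max(n_j,N_j)}+\frac{N_j}{n_j^2}\Big).$$
We have $\log(N_j/\eps)\le N_j\eps^2+3k$, $z_jk\le1+j^2/k$ and $N_j\le CKk^2/(1+j^2)$. Since $n_j\ge n_*/(1+j^2)$,
$$\V(\hat T_{i,j})\le C\Big(\eps^2+\frac{(1+j^2)(1+j^2/k)}{n_*}+\frac{(1+j^2)Kk^2}{n_*^2}\Big)\le C\eps^2(1+j^2)(1+j^2/k).$$
By independence, (\ref{weights}) and $(1+x)e^{-x}\le1$,
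$$\V\Big(\sum_jw_j\hat T_{i,j}\Big)\le C\eps^2\sum_j\frac1{1+j^2}\le C\eps^2 . \qquad\qed$$

\subsection*{A.5 Proof of Theorem \ref{optimal}}
The upper bound is Theorem \ref{upper}, applied with $\lceil K\rceil$ and $\eps/C$, since then $\delta_i=0$.

The lower bounds use inputs with finitely many values. Spreading each value uniformly over an interval turns them into examples with densities. The model is set to zero off the support of $\mu$, so runs outside the support, like repeated runs, are useless.

Call two priors $\Pi_+,\Pi_-$ on $\eta$ \emph{separated for input $i$} if there is a number $v$ such that, with $\Pi_\pm$-probability at least $0.99$, (A2) holds and $\pm(V_i-v)\ge10\eps$. Given a procedure with mean squared error at most $\eps^2$, comparing $\hat V_i$ with $v$ is then a test whose two errors are at most $0.02$. By Pinsker's inequality, both Kullback divergences between the two laws of the data are at least $1$.

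For covariance matrices $\Gamma_\pm\succeq I$, put $\Delta=\Gamma_+-\Gamma_-$. The two divergences between the centered Gaussian laws add up to
\begin{equation}\label{kl}
\tfrac12\,\mathrm{tr}(\Gamma_-^{-1}\Delta\,\Gamma_+^{-1}\Delta)\le\tfrac12\sum_{l,l'}\Delta_{ll'}^2 .
\end{equation}
Below, $\eps'=300\eps$, and the integer $A$ is taken large after the other parameters are fixed.

\medskip
\emph{(a) The term $\eps^{-2}$.} Let $d=1$ and let $X_1$ be uniform on $A$ points. Under $\Pi_\pm$, the values of $\eta$ are independent Bernoulli variables with parameter $1/4\pm30\eps$. As $A\to\infty$, $V_1\to3/16-900\eps^2\pm15\eps$ in probability, so the priors are separated. Each run adds at most $C\eps^2$ to the divergence, even in a sequential design. Hence $n_{\rm seq}\ge c\eps^{-2}$.

\medskip
\emph{(b) Fixed designs.} By (a), we may assume $K\ge2$. Choose a prime $r\in(K/2,K]$. Let $s$ be the largest odd integer with $3^s\eps'\le1$, so that $s\ge c\log(1/\eps)$.

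Let $Z=(Z_1,Z_2)$ be uniform on $\mathbb F_r^2$. Let $W_{g,j}$, for $g\in\mathbb F_r$ and $j\le s^2$, be independent and uniform on $A$ points, and independent of $Z$. The $d=rs^2$ inputs, coded as integers, are
$$X_{g,j}=(Z_1+gZ_2,\ W_{g,j}).$$
Each is uniform on $rA$ values, and each value has conditional probability at most $1/A$ given any other inputs. So $L_i\le r$ in every ordering. The vector $\mathbf X$ determines $Z$. Two distinct values of $Z$ give the same $Z_1+gZ_2$ for at most one $g$.

We use a Chebyshev polynomial to hide the effect of one input, a device familiar from other estimation problems (Wu and Yang 2019). Define the polynomial $Q$ by
$$Q(\sin^2\varphi)=\eps'\,\frac{\sin(s\varphi)}{s\sin\varphi}.$$
Since $s\arcsin(1/s)\in[1,\pi/2]$, it satisfies
\begin{equation}\label{cheb}
Q(1/s^2)\ge0.8\,\eps',\qquad zQ(z)^2\le\eps'^2/s^2\quad(0\le z\le1).
\end{equation}
The absolute values of the coefficients of the Chebyshev polynomial of degree $s$ sum to at most $3^s$, by the three-term recurrence. So $Q=Q_+-Q_-$, where $Q_\pm$ have nonnegative coefficients and $Q_+(1)+Q_-(1)\le1$.

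Fix $i=(g,j)$. For support points $\mathbf x,\mathbf x'$ with latent values $Z,Z'$, let $z_g$ be the fraction of the $s^2$ variables $W_{g,\cdot}$ on which they agree. Under $\Pi_\pm$, let $2\eta$ be the centered Gaussian field with covariance
$$\Gamma_\pm(\mathbf x,\mathbf x')=\one\{\mathbf x=\mathbf x'\}+\one\{x_i=x_i'\}\big(Q_\pm(z_g)+\one\{Z=Z'\}Q_\mp(z_g)\big).$$
Sums and products of positive semidefinite kernels are positive semidefinite, so $\Gamma_\pm\succeq I$. The diagonal is a constant at most $2$, and
$$\Gamma_+-\Gamma_-=\one\{x_i=x_i',\ Z\ne Z'\}\,Q(z_g).$$

We check separation. The field is independent across the $rA$ slices on which $x_i$ is constant. The slice means of $2\eta$ are centered Gaussian with variance $\sigma_\pm^2=\E\Gamma_\pm(\mathbf X,\mathbf X')\le2$, where $\mathbf X,\mathbf X'$ are conditionally independent copies given $X_i$. For such copies, $\Prob(Z\ne Z')=1-1/r$, and $z_g=1/s^2$ with probability tending to one as $A\to\infty$. Thus
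$$\sigma_+^2-\sigma_-^2\to(1-1/r)\,Q(1/s^2)\ge0.4\,\eps'=120\eps .$$
Apply Chebyshev's inequality to averages over the slices. It shows that $V_i-\sigma_\pm^2/4\to0$ in probability, and that $\int\eta^4d\mu$ concentrates at a value at most $3/4$. So for large $A$ the priors are separated, for every $i$.

Now consider two design points, and average the square of their entry of $\Gamma_+-\Gamma_-$ over $i=(g,j)$. The average is zero if $Z=Z'$. Otherwise at most one $g$ contributes, through a fraction $z_g$ of the indices $j$. By (\ref{cheb}), the average is at most $\eps'^2/(rs^2)$.

The design depends neither on $i$ nor on $\eta$. So by (\ref{kl}), averaged over any randomization of the design, some $i$ has divergence at most $n^2\eps'^2/(2rs^2)$. This must be at least $1$, whence
$$n\ge s\sqrt r/\eps'\ge c\sqrt K\,\eps^{-1}\log(1/\eps).$$

\medskip
\emph{(c) Sequential designs.} By (a), we may assume $K\ge\eps^{-2}$. Let $r=\lfloor K\rfloor$, and let $Z$ be uniform on $rA$ points. Take one input $g(Z)$ for each map $g$ from these points to $\{1,\dots,r\}$ whose fibres all have size $A$. Each input is uniform on $r$ values, so $L_i\le r$. The inputs determine $Z$.

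Fix $g$. With independent standard normal variables $\mathcal N_Z$ and $\mathcal N'_1,\dots,\mathcal N'_r$, set
$$2\eta=\sqrt{1+\eps'}\,\mathcal N_Z\ \text{ under }\Pi_-,\qquad
2\eta=\mathcal N_Z+\sqrt{\eps'}\,\mathcal N'_{g(Z)}\ \text{ under }\Pi_+ .$$
As $A\to\infty$, $V_g$ tends to $0$ under $\Pi_-$. Under $\Pi_+$ it tends to $\eps'/4$ times the empirical variance of the $r$ variables $\mathcal N'$. For $\eps_0$ small, $r$ is large. That empirical variance then exceeds $1/2$, and (A2) holds, with probability as close to one as we wish. So the priors are separated.

We may assume that the procedure runs the model at $n$ distinct values $Z^1,\dots,Z^n$. The likelihood ratio of the data is the ratio of the two Gaussian densities at those points, because the factors describing the choice of points cancel. Under $\Pi_-$ the outputs are i.i.d., and the law of the data does not involve $g$.

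Draw $g$ uniformly, independently of these data. The matrix $(\one\{g(Z^l)=g(Z^{l'})\})$ has the same law for every choice of distinct points, so it is independent of the data. Its off-diagonal entries have mean at most $1/r$. The divergence from $\Pi_-$ to $\Pi_+$, averaged over $g$, is thus an average of Gaussian divergences. By (\ref{kl}) it is at most $n^2\eps'^2/(2r)$. Hence $n\ge c\sqrt K/\eps$. \qed

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boucheron, S., Lugosi, G., and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.

Broder, A. (1997), ``On the resemblance and containment of documents,'' in \emph{Compression and Complexity of Sequences}.

Damblin, G., and Ghione, A. (2021), ``Adaptive use of replicated Latin hypercube designs for computing Sobol' sensitivity indices,'' arXiv:2103.09572.

Da Veiga, S., and Gamboa, F. (2013), ``Efficient estimation of sensitivity indices,'' \emph{J. Nonparametr. Stat.}, 25.

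Da Veiga, S., Gamboa, F., Klein, T., Lagnoux, A., and Prieur, C. (2023), ``New estimation of Sobol' indices using kernels,'' arXiv:2303.17832.

Da Veiga, S., Wahl, F., and Gamboa, F. (2008), ``Local polynomial estimation for sensitivity analysis on models with correlated inputs,'' arXiv:0803.3504.

Devroye, L., Sch\"afer, D., Gy\"orfi, L., and Walk, H. (2003), ``The estimation problem of minimum mean squared error,'' \emph{Statistics \& Decisions}, 21.

Gamboa, F., Gremaud, P., Klein, T., and Lagnoux, A. (2022), ``Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics,'' \emph{Bernoulli}, 28.

Gilquin, L., Prieur, C., and Arnaud, E. (2015), ``Replication procedure for grouped Sobol' indices estimation in dependent uncertainty spaces,'' \emph{Information and Inference}, 4.

Grandjacques, M., Delinchant, B., and Adrot, O. (2016), ``Pick and Freeze estimation of sensitivity index for static and dynamic models with dependent inputs,'' \emph{J. Soc. Fran\c caise Statist.}, 157.

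Hoeffding, W. (1948), ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, 19.

Holenstein, T. (2007), ``Parallel repetition: simplifications and the no-signaling case,'' in \emph{Proc. 39th STOC}.

Iman, R., and Conover, W. (1982), ``A distribution-free approach to inducing rank correlation among input variables,'' \emph{Comm. Statist. Simulation Comput.}, 11.

Janon, A., Klein, T., Lagnoux, A., Nodet, M., and Prieur, C. (2014), ``Asymptotic normality and efficiency of two Sobol index estimators,'' \emph{ESAIM Probab. Stat.}, 18.

Kleinberg, J., and Tardos, \'E. (2002), ``Approximation algorithms for classification problems with pairwise relationships,'' \emph{J. ACM}, 49.

Kucherenko, S., Tarantola, S., and Annoni, P. (2012), ``Estimation of global sensitivity indices for models with dependent variables,'' \emph{Comput. Phys. Commun.}, 183.

Mara, T., and Joseph, O. (2008), ``Comparison of some efficient methods to evaluate the main effect of computer model factors,'' \emph{J. Stat. Comput. Simul.}, 78.

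Mara, T., Tarantola, S., and Annoni, P. (2015), ``Non-parametric methods for global sensitivity analysis of model output with dependent inputs,'' \emph{Environ. Model. Softw.}, 72.

McKay, M. (1995), \emph{Evaluating Prediction Uncertainty}, Report NUREG/CR-6311.

O'Donnell, R. (2014), \emph{Analysis of Boolean Functions}, Cambridge University Press.

Tissot, J.-Y., and Prieur, C. (2015), ``A randomized orthogonal array-based procedure for the estimation of first- and second-order Sobol' indices,'' \emph{J. Stat. Comput. Simul.}, 85.

Wu, Y., and Yang, P. (2019), ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, 47.
}

\end{document}
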